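# Undoing entanglement rerouting: exponential precision, undecidability, and a dichotomy for proper tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entanglement rerouting of Caro, McHugh and Strelchuk [CMS26] turns a tensor network state on a cycle with bond dimension $\chi$ into a matrix product state (MPS) with bond dimension $\chi^2$. We ask whether this step can be undone, and find unconditional obstructions for qubits and constant $\chi$. First, there are states on the $n$-cycle whose approximation to inverse-polynomial error on that cycle requires tensor entries with $2^{\Omega(n)}$ significant bits, in every gauge. After rerouting, $O(\log n)$ bits suffice. The same construction gives limit states that require degenerations of order $2^{\Omega(n)}$. Second, it is undecidable whether an MPS with a given repeating unit cell is, at every length, a limit of rerouted states. Finally, on a subgraph-closed class of graphs, polynomial-time tomography that returns tensors on the original network is possible exactly when degree and circumference are bounded.

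## 1 Introduction

A tensor network state (TNS) can be represented on many graphs. Entanglement rerouting [CMS26] deletes an edge and carries its index along a path, enlarging the bonds on that path. Caro, McHugh and Strelchuk use it to reduce tomography on general graphs to tomography on paths and trees. Together with their direct learner, this gives efficient algorithms whenever degree and treewidth are bounded.

These algorithms describe the state in a representation other than the promised one. We study the way back. Given a rerouted state, can one write down approximating tensors on the original graph, with the original bond dimension? Can one recognise when such tensors exist? Both questions have negative answers already when a single edge of a cycle has been rerouted.

### 1.1 Overview of results

We write $\mathcal S_d(G,w)$ for the $n$-qudit states represented on $G$ with edge dimensions $w$. A *ring* is a representation of an $n$-qubit state on the cycle with bond dimension $\chi$. Let $\mathcal R_{n,\chi}$ be the set of ring states and $\overline{\mathcal R}_{n,\chi}$ its closure. Our lower bounds hold for every fixed $\chi\ge\chi_0$, where $\chi_0$ is an absolute constant.

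**Precision and conditioning.** Every MPS has a representation by isometries. At constant bond dimension, rounding to $O(\log(n/\epsilon))$ bits therefore costs error $\epsilon$. On the cycle, no choice of tensors comes close to this.

**Theorem 1.1 (Cost of undoing a rerouting (informal)).** *There are states $\psi_n\in\overline{\mathcal R}_{n,\chi}$ such that every ring within $\epsilon\le n^{-14}$ of $\psi_n$ has an entry with $2^{\Omega(n)}$ significant bits, and has condition number at least $(1/\epsilon)^{2^{\Omega(n)}}$. Every degeneration of rings to $\psi_n$ has order $2^{\Omega(n)}$.*

The formal statement is Theorem 4.3. Floating-point exponents are not counted, so the obstruction goes beyond dynamic range.

**Recognising rerouted states.** We next fix a finite set of MPS tensors, with bond dimension $\chi^2$ and entries in $\{0,\pm1\}$, and build states from words over this set.

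**Theorem 1.2 (Undecidability (informal)).** *Given words $\mathbf u,\mathbf v,\mathbf w$, it is undecidable whether the MPS $\mathbf u\mathbf v^m\mathbf w$ is a limit of rings of bond dimension $\chi$ for every $m$.*

This is proved as Theorem 4.4. The approximating rings need not have any translation symmetry.

**Proper tomography.** We call a learner *proper* if it outputs tensors on the given weighted graph, with rational or floating-point entries. The *circumference* of a graph is the length of its longest cycle.

**Theorem 1.3 (Dichotomy (informal)).** *A subgraph-closed class of graphs admits proper tomography in time $\mathrm{poly}(n,1/\epsilon)$, for all fixed $d$ and $\chi$, if and only if its degree and circumference are bounded.*

For bounded degree, our algorithm takes time $2^{O(b\log b)}\mathrm{poly}(n,1/\epsilon)$, where $b$ is the size of the largest block (2-connected component or bridge). Theorem 1.1 shows that a factor $2^{\Omega(b)}$ is necessary. See Theorem 5.1 and Corollary 5.2.

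### 1.2 Technical overview

**Hidden frames.** A rerouted ring is a sum of $\chi$ MPSs, one for each value of the rerouted index. They share their matrices, but each may be written in its own gauge. In a limit, the relative gauges can become invisible in the state. We construct states that impose prescribed equations on these relative gauges. The Schmidt rank across the relevant cuts is exactly $\chi^2$, which forces every nearby ring to contain an approximate solution.

**Computing with frames.** The equations simulate products of $2\times2$ matrices with small multiplicative errors. Repeated squaring produces doubly exponential condition numbers. Three such matrices, contracting three different lines, force all later errors to be doubly exponentially close to scalars. We use this to pin a gauge-invariant quantity to a root of unity that short floating-point entries cannot reach. The logarithms of diagonal matrices support addition and absolute values, which suffices to simulate counter machines.

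**Learning block by block.** A linear map on bonds that all end at one vertex can be absorbed into the tensor at that vertex. Iterated disentangling along cut vertices therefore stays within the original class.

### 1.3 Related work

**Geometry of tensor networks.** TNS classes on graphs with cycles need not be closed [LQY12, BIM+20, BLF22], so tensors can diverge as a boundary point is approached. Degenerations are used algorithmically in [CLVW20, CGSW21], at a cost that grows with their degree. For border rank, Lehmkuhl and Lickteig [LL89] proved an exponential upper bound on the order. Conversions between trains and rings, and their numerical difficulties, are studied in [MK20, Bat18]. We know of no earlier superpolynomial lower bound on order or precision at constant bond dimension. Earlier undecidability results in one dimension concern positivity of matrix product operators [KGE14, DCC+16].

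**Learning tensor network states.** Iterated disentangling is due to Cramer et al. [CPF+10], and we use the learning sequences of [CMS26]. Cedillo Vayson de Pradenne and Cotler [CC26] give proper agnostic learners for MPSs and tree tensor networks. They treat periodic MPSs by passing to open boundary conditions and bond dimension $\chi^2$. Theorem 1.1 shows that some relaxation of this kind is unavoidable.

**Techniques.** Our recovery of gauges uses the Hankel-matrix method for weighted automata [CP71]. Encoding equations in a realisation problem follows the tradition of Mnëv [Mnë88]. Repeated squaring is the standard source of large solutions in semidefinite programming [PK97], and a related growth of weights occurs for shortest-path systems [BBW24]. Lemma 4.2 is the gap argument for lacunary polynomials [CKS99, Len99].

### 1.4 Discussion and outlook

Cycles have cutwidth and treewidth two. Hence neither parameter controls proper tomography, although both are useful for improper tomography.

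Our lower bounds concern explicit numerical tensors, and do not cover symbolic output such as arithmetic circuits. They also use the exact bond dimension. The states we construct have simple representations at bond dimension $12\chi$.

**Question 1.4 (Partial reversal).** Can states in $\mathcal R_{n,\chi}$ be learned efficiently as rings of bond dimension $O(\chi)$, or at least $o(\chi^2)$?

## 2 Definitions and notation

Matrix norms are operator norms, and $\operatorname{cond}(M)=\|M\|\|M^{-1}\|$. In Sections 3 and 4, implicit constants depend only on $\chi$, and error parameters are assumed to lie below a small such constant.

### 2.1 Rings and rerouted rings

A ring $A$ consists of matrices $A_i^s\in\mathbb C^{\chi\times\chi}$ for $i\in[n]$ and $s\in\{0,1\}$. Its vector and its *condition number* are
$$\Phi_A=\sum_{s\in\{0,1\}^n}\operatorname{tr}(A_n^{s_n}\cdots A_1^{s_1})|s\rangle,\qquad \kappa(A)=\frac{\prod_i\max_s\|A_i^s\|}{\|\Phi_A\|}.$$
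We say that $A$ is *within $\epsilon$* of a pure state if the normalisation of $\Phi_A$ has trace norm error at most $\epsilon$. Cut $i$ lies after site $i$. For a word $s$ on an interval of sites, $A_s$ is the corresponding product and $|s|$ is the number of ones.

A *degeneration of order $\nu$* to $\psi$ is a ring $A(t)$ with entries in $\mathbb C[t]$ such that $\Phi_{A(t)}=t^\nu\psi+O(t^{\nu+1})$.

A real number has *precision* $\beta\ge1$ if it equals $2^Ep/p'$ for integers $|p|,|p'|\le2^\beta$ and an arbitrary integer $E$. A complex number or a ring has precision $\beta$ if all its real and imaginary parts do.

We consider MPSs of bond dimension $\chi^2$ with amplitudes
$$\Psi(s)=\sum_{j=1}^{\chi}\langle j|B_{n,j}^{s_n}\cdots B_{1,j}^{s_1}|j\rangle,\qquad B_{i,j}^s\in\mathbb C^{\chi\times\chi}.\tag{2.1}$$
Rerouting the edge $\{n,1\}$ of a ring along the rest of the cycle gives this form, with $B_{i,j}^s=A_i^s$. We call $j$ a *track*, and a family $(B_j^s)_{j,s}$ a *site*.

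### 2.2 Frame systems

Fix the set $[12]$ of *labels*.

**Definition 2.1 (Frame system).** A frame system is a list of constraints $(x,y,S,C)$. Here $x,y$ are variables, possibly equal, $S$ is a nonempty set of labels, and $C=(C_a)_{a\in S}$ consists of $2\times2$ matrices of norm at most one. We omit $C$ when every $C_a=I$.

An *$\eta$-solution* assigns a *frame* $h_{x,a}\in GL_2(\mathbb C)$ to each variable and label, and a *witness* $U\in\mathbb C^{2\times2}$ to each constraint, such that
$$\|h_{y,a}Uh_{x,a}^{-1}-C_a\|\le\eta\qquad\text{for all }a\in S.$$
The system is *approximately solvable* if it has an $\eta$-solution for every $\eta>0$. A variable is *alive* from its first constraint to its last. The *width* is the largest number of variables alive at once.

Solutions have two symmetries. All frames of one variable may be multiplied on the right by an invertible matrix, with the witnesses changed accordingly. All frames with one label may be multiplied by a nonzero scalar.

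## 3 Encoding matrix equations in rerouted rings

### 3.1 The state of a frame system

Let $\mathcal F$ have width $r$, and let $\chi\ge26+2r$. Among the coordinates $[\chi]$, we call $a\in[12]$ a *source* and $\bar a=12+a$ a *sink*. Choose $r+1$ disjoint pairs of other coordinates as *registers*, one of which is the scratch register $R_0$. Let $E_R:\mathbb C^2\to\mathbb C^\chi$ be the inclusion of register $R$. Fix a *type* map $\tau:[\chi]\to[12]$ with $\tau(a)=\tau(\bar a)=a$.

We use two kinds of site. An *arrow* $(B_j)_j$ has $B_j^0=I$ and $B_j^1=B_j$. The *erasure* of a set of coordinates has $B_j^1=0$, and $B_j^0$ is the coordinate projector that kills this set.

A *menu* is a fixed sequence consisting of the following arrows:

1. The projectors $|a\rangle\langle a|$ for all sources and $E_RE_R^T$ for all registers, each acting identically on all tracks.
2. A *transfer* $c\to c'$ for each pair $c\ne c'$ in which $c$ is a source or $c'$ is a sink. It has $B_j=|c'\rangle\langle c|$ if $c=\tau(j)$ or $c'=\overline{\tau(j)}$, and $B_j=0$ otherwise.

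The sequence of sites for $\mathcal F$ has three parts.

**Opening.** Place an arrow $|\tau(c)\rangle\langle c|$, on all tracks, for each $c\in[\chi]$. Then erase everything except the sources.

**Body.** Process the constraints $(x,y,S,C)$ in order. Give each new variable a register other than $R_0$ that is not held by a living variable, and erase that register. Write $E_x$ for the inclusion of the register of $x$. Erase $R_0$. Then place two arrows, given by
$$E_{R_0}E_y^T\qquad\text{and}\qquad E_{R_0}C_{\tau(j)}E_x^T\tag{3.1}$$
on tracks with $\tau(j)\in S$, and by zero on other tracks.

Call these erasures and arrows *operations*. Insert three menus before the first operation and after every operation. The two cuts separating the menus of such a triple are *inner cuts*, and the first of them is a *checkpoint*.

**Closing.** Erase everything except the sinks. Then place an arrow $|c\rangle\langle\overline{\tau(c)}|$, on all tracks, for each $c\in[\chi]$.

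The number $n$ of sites is linear in the number of constraints. It can be increased by prepending zero arrows. With $\Psi$ as in (2.1), let $\psi_{\mathcal F}$ be the normalisation of
$$\sum_s n^{-|s|}\Psi(s)|s\rangle.\tag{3.2}$$
Since $|\Psi(s)|\le\chi$, this vector has norm $O(1)$. Step 1 below shows that it is nonzero. The weights $n^{-|s|}$ come from invertible single-site operators, so they do not affect membership in $\overline{\mathcal R}_{n,\chi}$.

### 3.2 Correctness

**Proposition 3.1 (From solutions to rings).** *If $\mathcal F$ is approximately solvable, then $\psi_{\mathcal F}\in\overline{\mathcal R}_{n,\chi}$.*

*Proof.* It suffices to find rings $A$ and invertible gauges $g_{i,j}$ such that
$$g_{i,j}A_i^sg_{i-1,j}^{-1}\to B_{i,j}^s,\qquad g_{0,j}|j\rangle=|j\rangle,\qquad\langle j|g_{n,j}=\langle j|.$$
The gauges then cancel in each term of the trace, and $\operatorname{tr}A_s\to\Psi(s)$.

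Take an $\eta$-solution and parameters $\Lambda,\mu>0$. We let $\Lambda\to\infty$ first, then $\mu\to0$, and then $\eta\to0$. The gauges are block diagonal and depend on $j$ only through its type. A coordinate is *$a$-high* if the gauge acts on it by $1$ for type $a$ and by $\Lambda$ for other types. It is *$a$-low* if the same holds with $\Lambda^{-1}$.

At cut $0$, each coordinate $c$ is $\tau(c)$-high. Gauges change only at erasures, and only on the erased coordinates:

- After the opening, source $a$ is $a$-high, sink $\bar a$ is $a$-low, and the gauge is the identity elsewhere.
- A register given to $x$ receives the gauge $h_{x,a}$ for type $a$.
- For a constraint $(x,y,S,C)$, register $R_0$ receives $h_{y,a}$ for $a\in S$, and $\mu I$ otherwise.
- After the closing erasure, each $c$ is $\tau(c)$-low.

Every matrix prescribed identically on all tracks is realised by taking $A_i^s$ equal to it. This covers all matrices $B^0$, the erasures, the projectors, and the opening and closing arrows.

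For (3.1), take $E_{R_0}E_y^T$ and $E_{R_0}UE_x^T$. For types in $S$, the gauged blocks are $I$ and $C_a+O(\eta)$. For other types, they tend to zero with $\mu$.

For a transfer from a source $a$, write $g_a$ for the current gauge of type $a$, and take $g_a^{-1}|c'\rangle\langle a|$. This is correct for type $a$. For a type $a'\ne a$, its gauged form is $\Lambda^{-1}g_{a'}g_a^{-1}|c'\rangle\langle a|$. This equals $|c'\rangle\langle a|$ if $c'=\bar a'$, and tends to zero otherwise. For the remaining transfers, which end in a sink $\bar a$, take $|\bar a\rangle\langle c|g_a$. This is correct for type $a$, and tends to zero for other types. ∎

**Proposition 3.2 (From rings to solutions).** *Let $A$ be within $\epsilon$ of $\psi_{\mathcal F}$, where $n^6\epsilon$ is sufficiently small. Then $\mathcal F$ has an $O(n^6\epsilon)$-solution with the following properties.*

1. *For all $x,a,a'$, we have $\operatorname{cond}(h_{x,a}h_{x,a'}^{-1})=O(n^8\kappa(A)^2)$.*
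2. *Let $U,U'$ be invertible witnesses of constraints on the same pair $(x,y)$, at most two places apart in the list. Let $z$ be a ratio of eigenvalues of $UU'^{-1}$. Then $F(\mathbf a,z)=0$ and $F(\mathbf a,\cdot)\not\equiv0$ for some tuple $\mathbf a$ of entries of $A$ and some $F\in\mathcal P_\chi$. Here $\mathcal P_\chi$ is a finite set of integer polynomials that depends only on $\chi$.*

*Proof.* Scale $A$ so that $\Phi_A$ is at distance $O(\epsilon)$ from (3.2), and then multiply every $A_i^1$ by $n$. With $\eta_0=n^5\epsilon$, we obtain
$$\operatorname{tr}A_s=\Psi(s)+O(\eta_0)\qquad\text{whenever }|s|\le5.\tag{3.3}$$
Regard (2.1) as an MPS on $\mathbb C^\chi\otimes\mathbb C^\chi$, with matrices $B_s=\bigoplus_jB_{s,j}$ and boundary vector $\sum_j|j,j\rangle$.

*Step 1: coordinates on the bond space.* Fix an inner cut $i$. For each $j,c$, there is a prefix $\mathsf p(j,c)$ with at most two ones that maps the boundary vector to $|j,c\rangle$. It selects the opening arrow $|\tau(j)\rangle\langle j|$, and then the transfer $\tau(j)\to c$ in the menu before the cut. The transfer is omitted if $c=\tau(j)$. Symmetrically, a suffix $\mathsf q(j,c)$ with at most two ones gives $\langle j,c|$, using the next menu and the closing arrow.

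For $L\in\mathbb C^{\chi\times\chi}$, define
$$\Gamma_i(L)=\sum_{j,c}\operatorname{tr}(A_{\mathsf q(j,c)}L)\,|j,c\rangle.$$
By (3.3), $\Gamma_i(A_{\mathsf p(j,c)})=|j,c\rangle+O(\eta_0)$. Thus $\Gamma_i$ is surjective. Its domain also has dimension $\chi^2$, so it is invertible and the matrices $A_{\mathsf p(j,c)}$ form a basis.

Let $s$ be a word between inner cuts $i<i'$ with $|s|\le1$. Applying (3.3) on this basis gives
$$\Gamma_{i'}(A_sL)=(B_s+O(\eta_0))\,\Gamma_i(L)\qquad\text{for all }L.\tag{3.4}$$

*Step 2: projectors.* Let $i$ be a checkpoint and $\Pi$ a projector from the menu. On the next menu, let $\mathbf 0$ be the zero word and $s$ the word selecting $\Pi$. By (3.4), $A_{\mathbf 0}$ is invertible. Moreover, $\Gamma_i$ conjugates left multiplication by $M=A_{\mathbf 0}^{-1}A_s$ into $I\otimes\Pi+O(\eta_0)$.

Let $Q$ be the spectral projector of $M$ for the disc of radius $1/2$ about $1$. Integrating the resolvent around this disc gives
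$$\Gamma_i(QL)=(I\otimes\Pi+O(\eta_0))\,\Gamma_i(L).\tag{3.5}$$
Nearby idempotents have equal rank, so $\operatorname{rank}Q=\operatorname{rank}\Pi$.

*Step 3: separating the tracks.* At the first checkpoint $i_0$, take $\Pi=|a\rangle\langle a|$. The matrix $L=Q\,\Gamma_{i_0}^{-1}(|a,a\rangle)$ satisfies $\Gamma_{i_0}(L)=|a,a\rangle+O(\eta_0)$ and has rank one. Write $L=v_au_a^T$.

Let $i$ be a later checkpoint. Left multiplication preserves the $\chi$-dimensional space $\{vu_a^T:v\in\mathbb C^\chi\}$. Apply (3.4) to $L$, using the zero word and the words that select a transfer $a\to c$ just before $i$. It follows that the image of this space under $\Gamma_i$ contains a vector $|a,c\rangle+O(\eta_0)$ for every $c$. These vectors span the image. Hence the map $g_{i,a}v=(\langle a|\otimes I)\Gamma_i(vu_a^T)$ is invertible, and
$$\Gamma_i(vu_a^T)=(|a\rangle\otimes I+O(\eta_0))\,g_{i,a}v.\tag{3.6}$$
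Substitution into (3.4) and (3.5) gives, for checkpoints after $i_0$,
$$g_{i',a}A_sg_{i,a}^{-1}=B_{s,a}+O(\eta_0),\qquad g_{i,a}Qg_{i,a}^{-1}=\Pi+O(\eta_0).\tag{3.7}$$

*Step 4: frames.* Let $Q_{i,R}$ be the projector obtained from $\Pi=E_RE_R^T$, and let $V_{i,R}$ be its two-dimensional range. Put $h_{i,R,a}=E_R^Tg_{i,a}|_{V_{i,R}}$. By (3.7), we have $g_{i,a}|_{V_{i,R}}=(E_R+O(\eta_0))h_{i,R,a}$. Thus $h_{i,R,a}$ is invertible, and
$$h_{i',R',a}\,(Q_{i',R'}A_s)\,h_{i,R,a}^{-1}=E_{R'}^TB_{s,a}E_R+O(\eta_0).\tag{3.8}$$
The map $Q_{i',R'}A_s:V_{i,R}\to V_{i',R'}$ does not depend on $a$. We call it a *compression*.

If $R$ is not erased between consecutive checkpoints, the zero word gives $I+O(\eta_0)$ in (3.8). Identify the spaces $V_{i,R}$ along these compressions. Between erasures of $R$, its frames then change by left factors $I+O(n\eta_0)$. Let $h_{x,a}$ be the frame at the first checkpoint after $x$ receives its register, written in an orthonormal basis.

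For a constraint, let $T_1,T_2$ be the compressions of the two arrows (3.1). By (3.8), $T_1$ is invertible, and $U=T_1^{-1}T_2$ is a witness with error $O(n\eta_0)$.

*Step 5: the two properties.* The norm of $\Gamma_i$ is bounded by suffix products, and that of $\Gamma_i^{-1}$ by prefix products. Each word has at most two ones, and (3.2) has norm $O(1)$. Hence $\operatorname{cond}(\Gamma_i)=O(n^4\kappa(A))$ for the original ring $A$. By (3.6) and Step 4, the same bound holds for each frame. This proves the first property.

For the second, $UU'^{-1}$ is conjugate to a product of boundedly many compressions and their inverses. These involve a window of $O(1)$ consecutive sites, with finitely many possible layouts. Each projector involved is an idempotent in the algebra $\mathbb C[M]$, for a matrix $M$ formed from this window as in Step 2. Such an algebra has finitely many idempotents.

Consider the set of ratios of nonzero eigenvalues, over all choices of idempotents for which the product is defined. This set is finite and contains $z$. It is unchanged when the matrices $A_i^s$ are rescaled. It is defined from the entries $\mathbf a$ of the window by a first-order formula over the field $\mathbb C$, and this formula depends only on the layout.

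By quantifier elimination, the formula is a Boolean combination of integer polynomial equations $F(\mathbf a,z)=0$. Let $\mathcal P_\chi$ collect these polynomials over all layouts. If $z$ were a root of no nonzero $F(\mathbf a,\cdot)$, the formula would hold at all but finitely many points. This contradicts finiteness. ∎

### 3.3 Matrix programs

A *matrix program* is a list of statements $Z=XY$ and $X\approx C$. The variables range over $GL_2(\mathbb C)$, the constants satisfy $\|C\|\le1$, and $I$ may take the place of a variable. Longer equations abbreviate several statements with auxiliary variables. Width is defined as before.

We use the following fact about Pauli matrices. If $M\neq0$ and
$$(\sigma+O(\eta))M=M(\sigma+O(\eta))\quad\text{for }\sigma=\sigma_x,\sigma_z,\qquad\text{then}\qquad M=\lambda(I+O(\eta))\tag{3.9}$$
for a scalar $\lambda$. Indeed, both commutators are $O(\eta)\|M\|$, and hence so is the traceless part of $M$.

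Every system below starts with a variable $e$ and two constraints from $e$ to itself on all labels, with constants $\sigma_x$ and $\sigma_z$. Apply (3.9) to $h_{e,a}h_{e,1}^{-1}$ and use the two symmetries. We may then assume $h_{e,a}=I+O(\eta)$ for every $a$. Conversely, $h_{e,a}=I$ satisfies both constraints.

Identify the labels with pairs $(p,f)\in\{1,2,3\}\times\{0,1,2,3\}$, and put $H_p=\{p\}\times\{0,1,2,3\}$. A variable $o$ is a *reference* if
$$h_{o,(p,f)}=(I+O(\eta))D_f,\qquad D_0=I,$$
for some matrices $D_f$. A matrix $N$ is *negligible* for $o$ if $D_fND_f^{-1}=I+O(\eta)$ for all $f$. Inverses and bounded products of negligible matrices are negligible. The variable $e$ is a reference with every $D_f=I$.

**Lemma 3.3 (Simulating a program).** *A matrix program can be translated into frame constraints involving a given variable $o$, with $O(1)$ constraints per statement and $O(1)$ additional width, so that the following hold.*

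1. *Every $\eta$-solution in which $o$ is a reference gives invertible values to the program variables. Each statement $X\approx C$ yields $X=C+O(\eta)$. Each statement $Z=XY$ yields $Z=NXN'YN''$ with $N,N',N''$ negligible.*
2. *Suppose that $h_{o,(p,f)}=D_f$ exactly. Invertible matrices that satisfy the products exactly and the constants to within $\eta$ extend these frames to an $\eta$-solution.*

*Proof.* A *triple* is a variable $x$ introduced by three consecutive constraints $(x,o,H_p)$, for $p=1,2,3$. Their witnesses $U_{x,p}$ satisfy
$$h_{x,(p,f)}=(I+O(\eta))D_fU_{x,p}.\tag{3.10}$$
Put $x_{pp'}=U_{x,p}U_{x,p'}^{-1}$, so that $x_{13}=x_{12}x_{23}$ exactly. Regard $o$ as a triple with $U_{o,p}=I$. Represent each program variable $X$ by a triple $x$, with value $X=x_{13}$, and represent $I$ by $o$.

Write $x\sim_{pp'}y$ for the constraint $(x,y,H_p\cup H_{p'})$. If its witness is $U$, then $N_p=U_{y,p}UU_{x,p}^{-1}$ is negligible by (3.10), and so is $N_{p'}$. Moreover, $y_{pp'}=N_p\,x_{pp'}\,N_{p'}^{-1}$.

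For $Z=XY$, introduce triples $s,s',t$ and impose
$$x\sim_{13}s,\quad o\sim_{23}s,\quad s\sim_{12}t,\qquad y\sim_{13}s',\quad o\sim_{12}s',\quad s'\sim_{23}t,\qquad t\sim_{13}z.$$
Up to negligible factors on both sides, these give $t_{12}=X$, $t_{23}=Y$ and $t_{13}=Z$.

For $X\approx C$, impose a constraint from $o$ to $x$ on the labels $(1,0)$ and $(3,0)$, with constants $C$ and $I$. Its witness satisfies $U_{x,1}U=C+O(\eta)$ and $U_{x,3}U=I+O(\eta)$. Hence $X=C+O(\eta)$.

For the converse, choose the $U_{x,p}$ to give the intended values $x_{pp'}$, and set $h_{x,(p,f)}=D_fU_{x,p}$. Use the witness $U_{y,p}^{-1}U_{x,p}$ for $x\sim_{pp'}y$, and $U_{x,3}^{-1}$ for a constant. ∎

All systems in the next section have width at most an absolute constant $r_0$. We set $\chi_0=26+2r_0$.

## 4 The cost of undoing a rerouting

### 4.1 Auxiliary lemmas

Write $\rho(Y)=1/\operatorname{cond}(Y)=|\det Y|/\|Y\|^2$ for $Y\in GL_2(\mathbb C)$.

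**Lemma 4.1 (Noisy squaring).** *Let $P$ be a rank-one orthogonal projector. Suppose that $Y_0=P+O(\eta)$ is invertible and that $Y_{l+1}=N_lY_lN_l'Y_lN_l''$ for $l<m$, with $N_l,N_l',N_l''=I+O(\eta)$. If $m\eta$ is sufficiently small, then $\rho(Y_m)\le(O(\eta))^{2^m}$, and $Y_m/\|Y_m\|=P+O(m\eta)$ up to a phase.*

*Proof.* Let $u_l,v_l$ be the top singular vectors of $Y_l$, and put $\rho_l=\rho(Y_l)$. Then
$$Y_{l+1}=\|Y_l\|^2\big((v_l^\dagger u_l)\,u_lv_l^\dagger+O(\eta+\rho_l)\big).$$
Suppose that $|v_l^\dagger u_l|\ge3/4$ and that $\rho_l$ is small. Then $\|Y_{l+1}\|\ge\|Y_l\|^2/2$, and the singular vectors move by $O(\eta+\rho_l)$ up to phases. Since $|\det Y_{l+1}|\le2|\det Y_l|^2$, we also have $\rho_{l+1}\le8\rho_l^2$.

Initially $\rho_0=O(\eta)$, and both singular vectors are within $O(\eta)$ of the range of $P$. Their total movement is $O(m\eta)$, so the hypotheses persist by induction. We conclude that $8\rho_m\le(8\rho_0)^{2^m}$. ∎

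**Lemma 4.2 (Gap bound).** *Fix an integer polynomial $F(\mathbf a,z)$ and an odd prime $q>1+\deg_zF$. Let $\zeta=e^{2\pi\mathrm i/q}$. If $\mathbf a$ has precision $\beta$, $F(\mathbf a,\cdot)\not\equiv0$ and $F(\mathbf a,z)=0$, then $|z-\zeta|\ge2^{-O(\beta)}$. The constant depends only on $F$ and $q$.*

*Proof.* After clearing denominators, $F(\mathbf a,\cdot)$ becomes $\sum_{l=1}^k2^{E_l}F_l$, with $k=O(1)$ and $E_1\ge\dots\ge E_k$. Each $F_l$ is a nonzero polynomial over $\mathbb Z[\mathrm i]$ of degree below $q-1$, with coefficients of modulus at most $2^B$, where $B=O(\beta)$.

We show by induction on $k$ that every root $z$ of a nonzero sum of this form satisfies $|z-\zeta|\ge2^{-O(B)}$. The number $\zeta$ has degree $q-1$ over $\mathbb Q(\mathrm i)$. Thus $F_1(\zeta)$ is a nonzero algebraic integer whose conjugates have modulus at most $q2^B$. Taking its norm gives $|F_1(\zeta)|\ge2^{-O(B)}$.

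Hence either the claim holds, or $z$ is so close to $\zeta$ that $|z|\le2$ and $|F_1(z)|\ge2^{-O(B)}$. In the latter case, cancellation requires $k\ge2$ and $E_1-E_2=O(B)$. Merge the first two terms, dropping them if they cancel. This reduces $k$ and multiplies $B$ by a constant. ∎

### 4.2 Precision, conditioning, and order

**Theorem 4.3 (Formal statement of Theorem 1.1).** *For every $\chi\ge\chi_0$, there is $c>0$ such that the following holds for all sufficiently large $n$. There is a state $\psi_n\in\overline{\mathcal R}_{n,\chi}$ such that, for $0<\epsilon\le n^{-14}$:*

1. *Every ring $A$ within $\epsilon$ of $\psi_n$ satisfies $\kappa(A)\ge\epsilon^{-2^{cn}}$.*
2. *No ring within $\epsilon$ of $\psi_n$ has precision less than $2^{cn}$.*
3. *Every degeneration to $\psi_n$ has order at least $2^{cn}$.*

*Proof.* Fix an odd prime $q$ with $q>1+\deg_zF$ for all $F\in\mathcal P_\chi$, and let $\zeta=e^{2\pi\mathrm i/q}$. Let $P_1,P_2,P_3$ project onto $|0\rangle,|1\rangle,|+\rangle$. We build a frame system in three stages.

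- With reference $e$, run the programs $Y_0^f\approx P_f$ and $Y^f_{l+1}=Y^f_lY^f_l$, for $l<m$ and $f=1,2,3$. Let $y^f$ be the triple representing $Y_m^f$.
- Introduce a variable $o$. Impose $(e,o,\{1,2,3\}\times\{f\})$ for $f=0,\dots,3$, and $(y^f,o,\{(1,f),(3,0)\})$ for $f=1,2,3$.
- With reference $o$, run $W\approx\operatorname{diag}(1,\zeta)$ and $W^q=I$, forming the power by successive multiplications by $W$.

The width is bounded independently of $m$ and $q$. There are $O(m+q)$ constraints, so we can choose $m=\Omega(n)$ and pad to $n$ sites. Let $\psi_n$ be the resulting state.

The system is approximately solvable. Take $Y_0^f=P_f+\eta(I-P_f)$, $h_{o,(p,0)}=I$, $h_{o,(p,f)}=Y_m^f$ and $W=\operatorname{diag}(1,\zeta)$. Proposition 3.1 gives $\psi_n\in\overline{\mathcal R}_{n,\chi}$.

Now let $A$ be within $\epsilon$ of $\psi_n$. Proposition 3.2 gives an $\eta$-solution with $\eta=O(n^6\epsilon)=O(\sqrt\epsilon/n)$. By Lemmas 3.3 and 4.1,
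$$\rho(Y_m^f)\le\epsilon^{2^{m-1}}.$$
By (3.10) and the first property in Proposition 3.2, we also have $1/\rho(Y_m^f)=O(n^8\kappa(A)^2)$. This proves the first claim.

A degeneration of order $\nu$ has error $O(|t|)$ and condition number $O(|t|^{-\nu})$, with constants independent of $t$. Letting $t\to0$ proves the third claim.

For the second claim, normalise $h_{o,(3,0)}=I$. The second stage makes $o$ a reference with
$$D_f=(I+O(\eta))Y_m^f(I+O(\eta)),\qquad f=1,2,3.$$
Put $\theta=2^{-2^m}$. Then $\rho(D_f)\le\theta$, and the least right singular vector $v_f$ of $D_f$ is within $O(m\eta)$ of $\ker P_f$.

Let $N$ be negligible for $o$. Since $\|D_fNv_f\|\le2\|D_fv_f\|$, the component of $Nv_f$ orthogonal to $v_f$ is at most $2\theta$. Only scalars preserve the three distinct lines $\ker P_f$. These three components therefore bound the traceless part of $N$ up to a constant, uniformly for $v_f$ near those lines. Consequently,
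$$N=\lambda I+O(\theta),\qquad\lambda=1+O(\eta).$$

The third stage now gives $W=\operatorname{diag}(1,\zeta)+O(\eta)$ and $W^q=\lambda'I+O(\theta)$, where $\lambda'=1+O(\eta)$. A ratio $z$ of the eigenvalues of $W$ thus satisfies $z=\zeta+O(\eta)$ and $z^q=1+O(\theta)$. It follows that $|z-\zeta|=O(\theta)$.

Finally, $W=U_{x,1}U_{x,3}^{-1}$ for its triple $x$, so the second property in Proposition 3.2 applies to $z$. If $A$ has precision $\beta$, Lemma 4.2 gives $2^{-O(\beta)}\le O(\theta)$. Hence $\beta=\Omega(2^m)$. ∎

### 4.3 Undecidability

**Theorem 4.4 (Formal statement of Theorem 1.2).** *Fix $\chi\ge\chi_0$. Given sequences $\mathbf u,\mathbf v,\mathbf w$ of sites with entries in $\{0,\pm1\}$, it is undecidable whether the normalised state (2.1) of $\mathbf u\mathbf v^m\mathbf w$ is a limit of ring states of bond dimension $\chi$ for every $m$.*

*Proof.* We use matrix programs with reference $e$ and constants $\sigma_x$, $\sigma_z$ and $P=\operatorname{diag}(1,0)$. Write $X\simeq X'$ if $X=NX'N'$ with $N,N'=I+O(\eta)$. We need two facts about $\eta$-solutions.

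(a) The equation $\sigma_zX=X\sigma_z$ forces $X\simeq X'$ for a diagonal $X'$. Indeed, $X$ intertwines two matrices of the form $\sigma_z+O(\eta)$. Both are diagonalised by matrices $I+O(\eta)$, and in these bases the off-diagonal entries of $X$ vanish.

(b) Suppose that $X\simeq X'$, $Y\simeq Y'$ and $Z\simeq Z'$, with $X',Y',Z'$ diagonal. Then the equation $Z=XY$ forces $Z'_{ii}=(1+O(\eta))X'_{ii}Y'_{ii}$ for both $i$. Indeed, $X'NY'=N'Z'N''$ for negligible $N,N',N''$. Compare the diagonal entry at which $|Z'_{ii}|$ is largest, and then compare determinants.

Call a variable subject to $\sigma_zX=X\sigma_z$ a *number*, and put $\ell(X)=\log|X'_{11}/X'_{22}|$. By the argument for (b) with $Y=I$, this is well defined up to $O(\eta)$. There are three gadgets on numbers.

- *Addition.* The equation $Z=XY$ gives $\ell(Z)=\ell(X)+\ell(Y)+O(\eta)$.
- *Choice of sign.* Impose $\sigma_xW=W\sigma_x$, $WW=I$ and $Y=WXW$. Facts (a) and (b), in the eigenbasis of $\sigma_x$, put $W$ within $O(\eta)$ of $\pm I$ or $\pm\sigma_x$. Hence $\ell(Y)=\pm\ell(X)+O(\eta)$.
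- *Positivity.* Let $M$ commute with $\sigma_x$ and $\sigma_z$, and impose $MX\approx P$. By (3.9), $\ell(X)\ge\log(1/\eta)-O(1)$.

Introduce one positive number $T$ as the unit, and give $X$ the value $\ell(X)/\ell(T)$. The addition gadget implements addition, subtraction, and halving of even integers. We implement the assertion $x\ge0$ by positivity of $2x+1$. We implement $y=|x|$ by a choice of sign together with the assertion $y\ge0$.

Fix an integer straight-line program that uses these operations and the constants $0,1$. By induction along the program, the values in any $\eta$-solutions converge to the true integer values as $\eta\to0$. Approximate solvability therefore implies that all assertions hold.

Conversely, suppose that all assertions hold. Represent the integer $x$ by $\operatorname{diag}(t^{-x},t^x)$. Choose $W\in\{I,\sigma_x\}$ for each sign, and $M=t^xI$ to certify that $x$ is positive. All products hold exactly, and the constants are attained as $t\to0$. The system is therefore approximately solvable.

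It is undecidable whether a two-counter machine halts when started with empty counters [Min67]. Number its control states by nonnegative integers, with $0$ as the halting state. For integers $x$,
$$[x=0]=\tfrac12\big(|x+1|+|x-1|-2|x|\big).$$
In a configuration $(s,c_1,c_2)$, the next state and the counter increments are functions of $k=4s+2[c_1=0]+[c_2=0]$. Each is a fixed integer combination of the indicators $[k-j=0]$. Evaluating the terms one at a time, by repeated addition or subtraction, uses a bounded number of living variables, independently of the machine. After each step, assert that the new state is at least $1$.

By Propositions 3.1 and 3.2, the state built from any number of steps lies in the closure exactly when the machine does not halt within those steps.

Finally, assign registers as for the infinite run, always taking the first free one. The assignment after a step is determined by the assignment before it. The sequence of sites is thus eventually periodic, with computable preperiod and period consisting of whole steps. Take these as $\mathbf u$ and $\mathbf v$, and let $\mathbf w$ be the closing. ∎

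## 5 Proper tensor network state tomography

We use the following result [Ren92, BPR96]. Consider $O(1)$ polynomial equations and inequalities of degree at most $D\ge2$ in $k$ real variables, with integer coefficients of $B$ bits. Feasibility can be decided in time $D^{O(k)}\mathrm{poly}(B)$. If the system is feasible, some solution of norm at most $2^{BD^{O(k)}}$ can be approximated to within $2^{-p}$ in time $D^{O(k)}\mathrm{poly}(B,p)$.

**Theorem 5.1 (Proper tomography from block size).** *Fix $d$, $\chi$ and $\Delta$. Let $G$ have maximum degree at most $\Delta$ and blocks of at most $b$ vertices, where $b\ge2$, and let $w\le\chi$. An unknown $\psi\in\mathcal S_d(G,w)$ can be learned properly, to trace norm error $\epsilon$ and with probability at least $1-\delta$, in time*
$$2^{O(b\log b)}\,\mathrm{poly}(n,1/\epsilon,\log(1/\delta)).$$

*Proof.* Join the components in a chain by edges of weight one, which increases the degree by at most two. Choose a root. For a block $K$, let $t_K$ be its vertex nearest the root, and put $F_K=K\setminus\{t_K\}$. Its children are the blocks $K'$ with $t_{K'}\in F_K$. Add a final step for which $F_K$ consists of the root, with children defined in the same way.

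The sets $S_K=F_K\sqcup\bigsqcup_{K'}S_{K'}$ form a learning sequence with at most $n$ steps. All edges leaving $S_K$ end at the single vertex $t_K$. Let $\mathcal V_K$ be the tensor product of their bond spaces, with $\mathcal V_K=\mathbb C$ at the final step.

Proceeding from the leaves, we construct isometries
$$J_K=\Big(I_{F_K}\otimes\bigotimes_{K'}J_{K'}\Big)T_K:\ \mathbb C^{r_K}\to(\mathbb C^d)^{\otimes S_K},\qquad1\le r_K\le\dim\mathcal V_K.$$
We require $T_K$ to be *admissible*, meaning that $T_K=M_KN_K$ for maps of the following form. The map $N_K:\mathbb C^{r_K}\to\mathcal V_K$ is arbitrary. The map $M_K$ is the contraction of a network on $F_K$ with the given weights, with an extra open leg $\mathbb C^{r_{K'}}$ at $t_{K'}$ for each child. Each $N_{K'}$ can be absorbed into the tensor at $t_{K'}$. The final isometry is therefore a unit vector represented on $(G,w)$.

Before step $K$, let $\psi'$ be obtained from $\psi$ by applying $J_{K'}^\dagger$ on each maximal processed set $S_{K'}$. The tensors of $\psi$ on $S_{K'}$, contracted with $J_{K'}^\dagger$, can also be absorbed at $t_{K'}$. Thus $\psi'$ is a network on the unprocessed vertices, with the original weights and the extra open legs. Let $\sigma$ be its subnormalised reduced state on $F_K$ and the legs of the children. Then $\sigma$ is supported in the range of some $M_K$. Choosing $N_K$ to orthonormalise this range shows that $\sigma$ is supported in the range of an admissible isometry.

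Put $\gamma=\epsilon^2/(32n)$. The matrix $\sigma$ has dimension $2^{O(b)}$. Apply the known maps $T_{K'}^\dagger$ to fresh copies, each as a unitary followed by a projection, and estimate the entries of $\sigma$. With probability at least $1-\delta/n$, this gives a rational Hermitian $\hat\sigma$ with $\|\hat\sigma-\sigma\|_1\le\gamma$. The cost is $2^{O(b)}\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.

Trying each $r_K$, find an admissible $T_K$ with
$$T_K^\dagger T_K=I,\qquad\operatorname{tr}\big[(I-T_KT_K^\dagger)\hat\sigma\big]\le\gamma.$$
The isometry found above shows that this system is feasible. It has $O(b)$ real variables and degree $O(b)$, so it can be solved within the stated time.

Applying $T_K^\dagger$ decreases $\|\psi'\|^2$ by at most $2\gamma$. The final vector has fidelity at least $1-2n\gamma$ with $\psi$, and hence trace norm error at most $\epsilon/2$.

It remains to round. By the norm bound on solutions, $b^{O(b)}\mathrm{polylog}(n/\epsilon)$ bits per entry determine each $T_K$ to within $\gamma/(100n)$. Since the exact $T_K$ are isometries, the errors add. They fit within the estimation error above and within the remaining $\epsilon/2$. Absorbing the matrices $N_{K'}$ involves boundedly many factors per tensor, so the bit lengths stay within the same bound. ∎

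**Corollary 5.2 (Formal statement of Theorem 1.3).** *Let $\mathcal C$ be a class of graphs closed under taking subgraphs. The following are equivalent.*

1. *For all fixed $d$ and $\chi$, there is a proper learner for $\mathcal S_d(G,w)$, given $G\in\mathcal C$ and $w\le\chi$, that runs in time $\mathrm{poly}(n,1/\epsilon)$ and succeeds with probability at least $2/3$.*
2. *The graphs in $\mathcal C$ have bounded degree and bounded circumference.*

*Proof.* Any two vertices of a 2-connected graph lie on a common cycle. Bounded circumference therefore bounds the diameter of every block, and bounded degree then bounds its size. Theorem 5.1 gives the learner.

If the degree is unbounded, $\mathcal C$ contains all stars. For $d=\chi=2$, stars represent every pure state [CMS26], so tomography requires $2^{\Omega(n)}$ copies [HHJ+17].

If the circumference is unbounded, $\mathcal C$ contains arbitrarily long cycles. Take $d=2$ and $\chi=\chi_0$. Give the learner a state in $\mathcal R_{n,\chi}$ within $n^{-14}/2$ of $\psi_n$, and request error $n^{-14}/2$. By Theorem 4.3, every correct output has $2^{\Omega(n)}$ bits. ∎
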